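\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ext}{\mathcal{E}}

\begin{document}

\title{\Large\bf Extremism versus Representation: The Worst-Case Optimality of Best-Worst Voting with Many Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a best-worst rule each voter casts one positive vote and one negative vote of weight $c$. We study competition among $m\geq 3$ score-maximising candidates in an arbitrary metric policy space, assuming that voters are sincere and that no positive mass of them is indifferent between two distinct policies. For $0<c\leq 1-1/m$, in every pure or symmetric mixed equilibrium, the expected distance from a voter to her \emph{least} preferred candidate is at most $1+2/c$ times the average distance from voters to an optimal policy. For $c\leq 1/2$ this holds in all equilibria. In pure or symmetric equilibria, moreover, any solid coalition larger than $c/(1+c)$ is represented with probability tending to one as $m$ grows. In the worst case over electorates and in the limit of many candidates, no way of selecting platforms improves on this pair of guarantees, and any sequence of scoring rules that matches it converges uniformly, after normalisation, to the best-worst rule. On an interval with a continuous, strictly increasing voter distribution, we also find the limit of the symmetric equilibria: it is the voter distribution with a share $c$ removed from its tails.
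\end{abstract}

\section{Introduction}
\label{intro}

In the spatial theory of elections that goes back to \citet{hotelling} and \citet{downs}, a voting rule does more than pick a winner. It also determines which platforms are worth advocating. Someone choosing a rule will therefore have two concerns. The rule should not reward candidates who stand far from the bulk of the electorate, and it should not leave a sizeable group of like-minded voters without a candidate. These aims conflict, since the candidate of a minority may be an extremist to everybody else.

\citet{cahanslinko} proposed the \emph{best-worst} rules as a compromise. Here a voter adds one point to the score of her favourite candidate and subtracts $c$ points from that of the candidate she likes least. For voters spread uniformly over an interval, they described all pure equilibria and found that the platforms contract towards the median as $c$ rises from $0$ to $1$. The evidence for the proposal is narrow, however. The policy space has one dimension, and pure equilibria disappear when the uniform density is replaced by a strictly single-peaked one \citep{boedtsburnat}. Nor does this analysis tell us whether some other rule strikes a better compromise.

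Our main result is that, judged by worst-case guarantees with many candidates, none does. We allow any metric policy space and any distribution of sincere voters under which ties between distinct policies have measure zero, and we consider equilibria that are pure or symmetric. Extremism is measured by the expected distance from a voter to the candidate she likes least, relative to the average distance from voters to an optimal policy. Suppose that every solid coalition containing more than a share $h\leq 1/2$ of the voters must be represented, with probability tending to one as the number of candidates grows. Theorem~\ref{main} says three things. Even a fully informed planner cannot then guarantee an extremism ratio below $2/h-1$. Competition under best-worst rules with weight tending to $h/(1-h)$ guarantees exactly this ratio. And any sequence of scoring rules that does equally well must converge uniformly to these best-worst rules. The Borda count, $k$-approval and rules with several equal negative votes all fall short.

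The guarantees themselves do not need many candidates. With $m\geq 3$ candidates and $0<c\leq 1-1/m$, the ratio is at most $1+2/c$ in every pure or symmetric equilibrium, and in every equilibrium if $c\leq 1/2$ (Theorem~\ref{moderation}). The bound depends neither on the dimension nor on the shape of the electorate. Symmetric equilibria exist whenever the set of policies is compact.

We never compute an equilibrium to obtain this bound. Instead we use the fact that, in these equilibria, the candidates standing in any region collect enough positive votes on average to pay for their negative votes. So a region can supply many last choices only if it also supplies many first choices, and this limits how remote it can be.

In the classical model on an interval, with a continuous and strictly increasing voter distribution, the same accounting locates the candidates exactly. As their number grows, their symmetric equilibrium strategies approach the voter distribution restricted to a central interval that contains a share $1-c$ of the voters (Theorem~\ref{trimming}).

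Section~\ref{rellit} discusses earlier work and Section~\ref{themodel} sets up the model. The results are in Section~\ref{results}, and Section~\ref{conclusion} concludes. Three auxiliary lemmata are proved in the Appendix.

\section{Related literature}
\label{rellit}

Best-worst rules were axiomatised by \citet{garcia}. \citet{cox87} determined when a scoring rule has an equilibrium in which all candidates coincide, and the comparison of rules by the dispersion they induce was developed by \citet{cox90} and \citet{myerson}. The two papers closest to ours are \citet{cahanslinko}, who pose the tradeoff studied here, and \citet{boedtsburnat}. The latter treat pure equilibria of best-worst rules for general densities on a line. They show that for $c<1$ and $m\geq 3$ a strictly single-peaked density has none, and that, where one exists, at least a share $c$ of the voters lies beyond the outermost candidates. Neither paper considers mixed strategies, and \citeauthor{boedtsburnat} name the case of several dimensions as a question for further work.

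Mixed equilibria under plurality were studied by \citet{shaked}, \citet{osbornepitchik} and \citet{ewerhart}. \citeauthor{osbornepitchik} show, under regularity conditions, that symmetric equilibria approach the voter distribution as the number of players grows, and \citet{frongillo} obtain such convergence for finitely supported distributions. Theorem~\ref{trimming} is the counterpart of these results for negative votes.

Our measure of extremism is adapted from the theory of metric distortion \citep{anshelevich}, which compares the winner of an election among \emph{given} candidates with the best of them. In that setting the distortion of scoring rules grows without bound in the number of candidates \citep{skowronelkind}, and the best deterministic guarantee is $3$ \citep{gkatzelis}. It is attained by Plurality Veto \citep{kk22}, in which negative votes cancel positive votes one at a time. Our argument rests on a similar cancellation, brought about by the candidates' incentives. \citet{kk25} study a tradeoff between distortion and the power of minorities to block a winner, again for given candidates, while \citet{cheng} analyse scoring rules when candidates are drawn at random from the electorate. The technique of slicing the policy space by distance from an optimum and integrating over the slices is due to \citet{cr22} and \citet{crww}. The latter use it to prove that maximal lotteries, the equilibrium strategies of two-candidate competition, have distortion $3$. Solid coalitions are due to \citet{dummett}.

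\section{The model}
\label{themodel}

An \emph{electorate} consists of a separable metric space $(M,d)$, a nonempty Borel set $X\subseteq M$ of policies, and a Borel probability measure $F$ on $M$ describing the voters' ideal points. We assume throughout that, for any two distinct policies, the voters equidistant from them have measure zero. This holds, for instance, for any density on a Euclidean space. The \emph{social cost} of a policy $y$ is $C(y)=\int d(z,y)\,dF(z)$, assumed finite, and we put $C^*=\inf_{y\in X}C(y)$.

There are $m\geq 3$ candidates, who simultaneously choose platforms $x_1,\ldots,x_m\in X$. Each voter ranks them by distance and breaks ties uniformly at random. A \emph{scoring rule} is a vector $s=(s_1,\ldots,s_m)$ with $s_1\geq\cdots\geq s_m$ and $s_1>s_m$, where $s_j$ is the number of points given for $j$th place. We denote its mean by $\bar s$. Positive affine transformations of $s$ do not affect incentives. The best-worst rule $(c,m)$ is the vector $(1,0,\ldots,0,-c)$.

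Candidate $i$ maximises the expectation of her score $v_i(x)$, the average over voters of the points she receives. An \emph{equilibrium} is a Nash equilibrium $(\sigma_1,\ldots,\sigma_m)$ in Borel probability measures on $X$. It is \emph{pure} if each $\sigma_i$ is a point mass and \emph{symmetric} if all the $\sigma_i$ equal the same $\sigma$. By Lemma~\ref{existence}, a symmetric equilibrium exists whenever $X$ is compact.

All probabilities refer to the following experiment. We draw the platforms, independently draw a voter $z$ from $F$, and let $b$ and $w$ be the platforms that she ranks best and worst. Given an equilibrium, $u_i$ denotes the expected score of candidate $i$ and $p_i$ the probability that she is ranked first. Under the rule $(c,m)$ we have $\sum_i u_i=1-c$ and $\sum_i p_i=1$.

The \emph{extremism} of a random profile of platforms is
\[
\Ext=\E\, d(z,w)=\E\max_i d(z,x_i).
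\]
Since $\Ext\geq\E\max_i C(x_i)$, a bound on $\Ext$ also bounds the expected social cost of the worst candidate on the ballot, and hence that of the winner, however she is selected.

A set of voters is a \emph{solid coalition} for a nonempty Borel set $S\subseteq X$ if each of its members strictly prefers every policy in $S$ to every policy outside $S$. Its \emph{size} is its $F$-measure. It is \emph{represented} if some platform lies in $S$.

\section{Results}
\label{results}

We first establish what best-worst rules guarantee for a given number of candidates, and then show in Theorem~\ref{main} that the guarantees are optimal. The starting point is an identity. In equilibrium, $\sigma_i$-almost every platform gives candidate $i$ the expected score $u_i$. Computing in two ways the expected total score of the candidates who stand in a Borel set $S\subseteq X$ under the rule $(c,m)$, we obtain
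\begin{equation}\label{balance}
\Pr(b\in S)-c\Pr(w\in S)=\sum_i\sigma_i(S)\,u_i .
\end{equation}
In a symmetric equilibrium the right-hand side is $(1-c)\sigma(S)$.

Representation is the easier of the two goals. Part (i) below is the deviation argument of \citet{cox87}, applied to mixed strategies.

\begin{prop}\label{representation}
Consider the rule $(c,m)$ with $0\leq c<1$.
\begin{itemize}
\item[(i)] In any equilibrium and for any policy $y$, the expected share of voters who strictly prefer $y$ to all the platforms is at most $\gamma=\frac{c+(1-c)/m}{1+c}$.
\item[(ii)] In a pure or symmetric equilibrium, a solid coalition of size $\mu$ is unrepresented with probability at most $e^{1-m\delta}$, where $\delta=(1+c)\mu-c$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Take any candidate $i$ with $u_i\leq(1-c)/m$, and let $\varphi$ be the probability that the voter strictly prefers $y$ to the platforms of all of $i$'s rivals. Moving to $y$ earns $i$ at least $\varphi-c(1-\varphi)$. Hence
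\begin{equation}\label{cox}
\varphi\leq\gamma\leq\tfrac12 ,
\end{equation}
which implies the claim.

(ii) Let the coalition be solid for $S$. We may assume $m\delta>1$. If almost surely no platform lay in $S$, part (i) would give $\mu\leq\gamma$, that is, $m\delta\leq 1-c$. This settles the pure case, and shows that $k=\sigma(S)>0$ in the symmetric case.

If all candidates stand in $S$, their total score is $1-c$. If some but not all of them do, these receive all the positive votes of the coalition and none of its negative votes, so their total score is at least $\mu-c(1-\mu)=\delta$. Both amounts are at least $(1-c)\delta$, as $0<\delta\leq 1$. By \eqref{balance},
\[
k\geq\delta\bigl(1-(1-k)^m\bigr)\geq\delta(1-e^{-mk})\geq\delta\,\frac{mk}{1+mk}.
\]
Thus $mk\geq m\delta-1$, and $(1-k)^m\leq e^{1-m\delta}$.
\end{proof}

We turn to extremism.

\begin{thm}\label{moderation}
Let $0<c\leq 1-1/m$. For every electorate, every pure or symmetric equilibrium of the rule $(c,m)$ satisfies
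\[
\Ext\leq\Bigl(1+\frac2c\Bigr)C^*.
\]
If $0<c\leq 1/2$, then every equilibrium satisfies this inequality.
\end{thm}

The key step is the following lemma. Think of $K$ as a set of moderate policies and of $A$ as the set of policies a voter finds acceptable. The lemma says that, if many voters see an unacceptable candidate on the ballot, then many voters must have a favourite who is acceptable to them but not moderate.

\begin{lemma}\label{key}
Take an equilibrium covered by Theorem~\ref{moderation} and a nonempty Borel set $K\subseteq X$. Let $r$ be a measurable function such that $A=A(z)=\{x\in X:d(z,x)\leq r(z)\}$ contains $K$ for every $z$. Then
\[
c\Pr(w\notin A)\leq\Pr(b\in A\setminus K).
\]
\end{lemma}

\begin{proof}
Put $G=\Pr(w\in A)$ and $H=\Pr(b\in K)+\Pr(b\notin A)$. The claim is equivalent to
\begin{equation}\label{goal}
H\leq cG+1-c .
\end{equation}
Let $k_i=\sigma_i(K)$, and let $Q=1-\prod_i(1-k_i)$ be the probability that some candidate stands in $K$. Let $g_i$ be the probability that $i$ is the only candidate outside $A$. In that event she is ranked last, so
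\begin{equation}\label{onlyone}
u_i+cg_i\leq p_i .
\end{equation}
By Lemma~\ref{scores}, every $u_i$ is nonnegative.

Suppose first that $Q=0$. Choose $i$ with $p_i\leq 1/m\leq 1-c$, and let her move to a policy in $K$. She is ranked first whenever all her rivals are outside $A$, which has probability at least $\Pr(b\notin A)=H$. She is ranked last only if all her rivals are in $A$, which has probability $G+g_i$. So $H-c(G+g_i)\leq u_i$, and \eqref{goal} follows from \eqref{onlyone}.

If $Q=1$, then $H=\Pr(b\in K)$, and \eqref{balance} gives $H\leq c\Pr(w\in K)+\sum_iu_i\leq cG+1-c$.

Now let $0<Q<1$. The equilibrium is not pure, so Lemma~\ref{scores} gives $p_i\leq 1-c$ for all $i$. We bound the positive votes cast on $K$ from below and the negative votes from above. Fix $z$ and write $a_i=\sigma_i(A(z))\geq k_i$.

If no candidate stands in $A\setminus K$, then $b\in K$ or $b\notin A$. Therefore $H_z=\Pr(b\in K\mid z)+\Pr(b\notin A\mid z)$ is at least $\prod_i(1-a_i+k_i)$. Since $(1-k_i)(1-a_i+k_i)=1-a_i+k_i(a_i-k_i)\geq 1-a_i$, we have
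\[
(1-Q)H_z\geq\prod_i(1-a_i)=\Pr(b\notin A\mid z).
\]
Rearranging and averaging over $z$ yields
\begin{equation}\label{top}
\Pr(b\in K)\geq QH .
\end{equation}

Next, $w\in K$ requires all candidates to be in $A$ and at least one to be in $K$. Hence
\begin{align*}
\Pr(w\in K\mid z)&\leq\prod_ia_i-\prod_i(a_i-k_i)\\
&=Q\prod_ia_i+\Bigl[\prod_ia_i(1-k_i)-\prod_i(a_i-k_i)\Bigr]\\
&\leq Q\prod_ia_i+\sum_ik_i(1-a_i)\prod_{j\neq i}a_j(1-k_j).
\end{align*}
The last step uses the inequality $\prod_i\xi_i-\prod_i\eta_i\leq\sum_i(\xi_i-\eta_i)\prod_{j\neq i}\xi_j$, valid for $\xi_i\geq\eta_i\geq0$. Let $e_i=k_i\prod_{j\neq i}(1-k_j)$ be the probability that $i$ is the only candidate in $K$. Averaging over $z$, we get
\begin{equation}\label{bottom}
\Pr(w\in K)\leq QG+\sum_ie_ig_i .
\end{equation}

Finally, $k_i-e_i$ is at most $Q-\sum_je_j$, the probability that two or more candidates stand in $K$. Combining \eqref{balance}, \eqref{top} and \eqref{bottom}, and then using \eqref{onlyone} and $u_i\geq0$, we find
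\begin{align*}
QH&\leq cQG+\sum_ie_i(cg_i+u_i)+\sum_i(k_i-e_i)u_i\\
&\leq cQG+(1-c)\sum_ie_i+(1-c)\Bigl(Q-\sum_je_j\Bigr)=Q(cG+1-c).
\end{align*}
Dividing by $Q$ gives \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{moderation}]
Fix $y\in X$. For $t\geq0$ let
\[
K_t=\{x\in X:d(x,y)\leq t\},\qquad A_t=\{x\in X:d(z,x)\leq d(z,y)+t\}.
\]
The triangle inequality gives $K_t\subseteq A_t$. It also shows that $b\in A_t\setminus K_t$ implies $d(b,y)-2d(z,y)\leq t<d(b,y)$, which confines $t$ to an interval of length $2d(z,y)$. Thus
\begin{equation}\label{slices}
\int_0^\infty\Pr(b\in A_t\setminus K_t)\,dt\leq 2C(y).
\end{equation}
On the other hand, $\int_0^\infty\Pr(w\notin A_t)\,dt=\E\max\{d(z,w)-d(z,y),0\}\geq\Ext-C(y)$. Lemma~\ref{key} now gives $c(\Ext-C(y))\leq 2C(y)$, and we take the infimum over $y$.
\end{proof}

In a pure equilibrium, then, every platform has social cost at most $(1+2/c)C^*$. In a mixed equilibrium the theorem leaves open that a very extreme platform is adopted with small probability. For symmetric equilibria this too can be excluded.

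\begin{cor}\label{support}
Let $0<c\leq1-1/m$. In a symmetric equilibrium of the rule $(c,m)$, with probability one every platform has social cost at most $(3+10/c)C^*$.
\end{cor}

\begin{proof}
Keep $y$, $K_t$ and $A_t$ as above, and write $k=\sigma(K_t)$, $f=\Pr(b\notin A_t)$ and $D=\Pr(b\in A_t\setminus K_t)$. The event $b\notin A_t$ requires that $x_1\notin K_t$ and, independently, that the voter strictly prefers $y$ to $x_2,\ldots,x_m$. So $f\leq(1-k)/2$ by \eqref{cox}. Applying \eqref{balance} to $X\setminus K_t$ gives $D+f\geq cf+(1-c)(1-k)$, whence
\[
2D\geq(1-c)(1-k)\geq(1-c)\Pr(x_1\notin A_t).
\]
Lemma~\ref{key} gives $D\geq c\Pr(x_1\notin A_t)$. Thus $\Pr(x_1\notin A_t)\leq3D$, and \eqref{slices} yields $\E\,d(z,x_1)\leq7C(y)$.

Now let candidate 2 stand at a policy $x$ with $\ell=d(x,y)>0$. She is ranked first only if $\ell\leq d(z,y)+d(z,x_1)$, and she escapes last place only if $\ell\leq d(z,y)+\max_{j\neq2}d(z,x_j)$. By Markov's inequality and Theorem~\ref{moderation}, her expected score is at most
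\[
\frac{8C(y)}{\ell}-c\Bigl(1-\frac{(2+2/c)C(y)}{\ell}\Bigr).
\]
For $\sigma$-almost every $x$ her expected score is positive, so that $\ell\leq(2+10/c)C(y)$. As $C(x)\leq C(y)+\ell$ and $y$ is arbitrary, the claim follows.
\end{proof}

To ask whether these guarantees can be improved, we need a class of alternatives, and we take a very wide one. A \emph{system} assigns to each $m$ and each electorate a set of probability distributions on $X^m$, called its outcomes. We require only that this set be nonempty when $X$ is finite. A system may use all the distances, and need not respect anyone's incentives. A sequence of scoring rules, one for each $m$, is identified with the system whose outcomes are its pure and its symmetric equilibria.

A system \emph{has threshold $h$} if, for every $\mu>h$, the probability that a solid coalition of size at least $\mu$ is unrepresented tends to zero as $m\to\infty$, uniformly over electorates, coalitions and outcomes. Its \emph{extremism ratio} is
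\[
\limsup_{m\to\infty}\ \sup\ \Ext/C^*,
\]
where the supremum is over all electorates with $C^*>0$ and all their outcomes. We can now state the main result.

\begin{thm}\label{main}
Let $0<h\leq1/2$ and $c=h/(1-h)$.
\begin{itemize}
\item[(i)] Every system with threshold $h$ has extremism ratio at least $2/h-1$.
\item[(ii)] The best-worst rules $(c_m,m)$, where $c_m=\min\{c,1-1/m\}$, have threshold $h$ and extremism ratio exactly $2/h-1$.
\item[(iii)] Suppose that a sequence of scoring rules $s^m$, normalised so that $s^m_1=1$ and $s^m_m=-c$, has threshold $h$ and extremism ratio $2/h-1$. Then
\[
\max_{1<j<m}|s^m_j|\to0\quad\text{as }m\to\infty.
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Consider the following \emph{two-bloc electorate} on the real line. The policies are $0$ and $2$. A share $1-\mu$ of the voters is at $0$ and a share $\mu$ is at $1+\epsilon$, where $0<\epsilon<1$. The second bloc is solid for $\{2\}$. If $\mu>h$, policy $2$ is offered with probability tending to one, so the extremism ratio is at least
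\[
\frac{C(2)}{C(0)}=\frac{2-\mu-\mu\epsilon}{\mu(1+\epsilon)}.
\]
Let $\epsilon\downarrow0$ and $\mu\downarrow h$.

(ii) For $\mu>h$ we have $(1+c_m)\mu-c_m\geq(1+c)(\mu-h)>0$, so the rules have threshold $h$ by Proposition~\ref{representation}. By Theorem~\ref{moderation} their ratio is at most $1+2/c=2/h-1$, and (i) gives equality.

(iii) Define the reward for $j$th place and the penalty for $j$th-last place by
\[
\rho^m_j=s^m_j-\bar s^m,\qquad\pi^m_j=\bar s^m-s^m_{m+1-j}.
\]
Both are nonincreasing in $j$ and lie between $-(1+c)(j-1)/m$ and $1+c$. Every subsequence therefore has a further subsequence along which they converge, for each $j$, to nonnegative nonincreasing sequences $\rho_j$ and $\pi_j$ with $\rho_1+\pi_1=1+c$. It suffices to prove that $\rho_2=\pi_2=0$ and $\pi_1=c\rho_1$ for any such limit. Indeed, we then have $\rho_1=1$, so that $\bar s^m$, $s^m_2$ and $s^m_{m-1}$ all tend to zero.

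For $0<\lambda<m$ let $N$ be binomial with parameters $m$ and $\lambda/m$, and put
\begin{equation}\label{psiphi}
\Psi_m(\lambda)=\E\sum_{j\leq N}\rho^m_j,\qquad\Phi_m(\lambda)=\E\sum_{j\leq N}\pi^m_j .
\end{equation}
Both are positive, since the sums are positive for $0<N<m$ and zero otherwise. Their meaning is as follows. Suppose each candidate enters a set of policies with probability $\lambda/m$, and measure all points relative to $\bar s^m$. A voter who ranks that set on top gives the candidates in it an expected total of $\Psi_m(\lambda)$, and a voter who ranks it at the bottom gives them $-\Phi_m(\lambda)$.

Since $\Pr(N\geq j)\leq\lambda^j/j!$, dominated convergence shows that $\Psi_m$ and $\Phi_m$ tend to
\[
\Psi(\lambda)=\sum_{j\geq1}\rho_j\Pr(N_\lambda\geq j),\qquad\Phi(\lambda)=\sum_{j\geq1}\pi_j\Pr(N_\lambda\geq j),
\]
where $N_\lambda$ is Poisson with mean $\lambda$. These functions vanish at $0$, where their slopes are $\rho_1$ and $\pi_1$. As $\lambda\to\infty$ they increase to $\sum_j\rho_j$ and $\sum_j\pi_j$, which may be infinite. Also $\Phi$ is concave, because $\Phi'(\lambda)=\E\,\pi_{N_\lambda+1}$ is nonincreasing.

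We first use the threshold. Take the two-bloc electorate with $\mu=\mu_m=\Phi_m(\lambda)/(\Phi_m(\lambda)+\Psi_m(\lambda))$, and let each candidate choose policy $2$ with probability $\lambda/m$. As $\mu\Psi_m(\lambda)-(1-\mu)\Phi_m(\lambda)=0$, policy $2$ earns $\bar s^m$ in expectation. So, therefore, does policy $0$, and we have a symmetric equilibrium. The second bloc is unrepresented with probability tending to $e^{-\lambda}>0$, which forces $\limsup\mu_m\leq h$. Hence
\begin{equation}\label{thresh}
\Phi(\lambda)\leq c\Psi(\lambda)\ \text{ for all }\lambda>0,\qquad\text{and so}\qquad\pi_1\leq c\rho_1 .
\end{equation}

Next we use the extremism ratio. For an integer $n\geq2$ and $\nu>0$ let
\begin{equation}\label{theta}
\theta_m=\frac{\Psi_m((n-1)\nu)-\Phi_m(\nu)}{\Phi_m(n\nu)}.
\end{equation}
When $\theta_m>0$, Lemma~\ref{test} shows that the supremum of $\Ext/C^*$ over electorates and symmetric equilibria of $s^m$ is at least
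\begin{equation}\label{testratio}
1+2\theta_m\bigl(1-(1-n\nu/m)^m\bigr)+2\bigl(1-(1-\nu/m)^m\bigr).
\end{equation}
If $\pi_1=0$, then $\Phi=0$ and $\rho_1>0$, so $\theta_m\to\infty$ and the extremism ratio is infinite. Hence $\pi_1>0$. Comparing the limit of \eqref{testratio} with $1+2/c$, we obtain
\begin{equation}\label{constraint}
\frac{\Psi((n-1)\nu)-\Phi(\nu)}{\Phi(n\nu)}\,(1-e^{-n\nu})+1-e^{-\nu}\leq\frac1c .
\end{equation}
(If the fraction is not positive, this holds simply because $c\leq1$.)

By \eqref{thresh} and concavity, $\Psi((n-1)\nu)\geq\frac{n-1}{nc}\Phi(n\nu)$. Substituting this into \eqref{constraint} and letting $n\to\infty$ gives
\[
1-e^{-\nu}\leq\frac{\Phi(\nu)}{\sum_j\pi_j}\leq\frac{\pi_1\nu}{\sum_j\pi_j}.
\]
Dividing by $\nu$ and letting $\nu\downarrow0$ shows that $\sum_j\pi_j\leq\pi_1$. Thus $\pi_2=0$ and $\Phi(\lambda)=\pi_1(1-e^{-\lambda})$. Letting $n\to\infty$ in \eqref{constraint} once more now gives $c\sum_j\rho_j\leq\pi_1$. Together with \eqref{thresh}, this yields $\rho_2=0$ and $\pi_1=c\rho_1$.
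\end{proof}

The proof explains the shape of the optimal ballot. The penalty must fall on last place alone, since otherwise it is too cheap for a single candidate to be strongly disliked. The reward must then go to first place alone, since otherwise a coalition that could sustain several candidates may fail to attract the first one. Note also that plurality has threshold $h$ for every $h>0$, by Proposition~\ref{representation}, so its extremism ratio is infinite. Any weight $0<c<1$ on the negative vote makes the ratio finite.

We finish with the classical model. Call an electorate \emph{linear} if $M=X=[0,1]$ with the usual distance, and the distribution function of the voters, also written $F$, is continuous and strictly increasing on $[0,1]$ with $F(0)=0$. For $0<c<1$ there is a unique triple $(\alpha,\beta,p)$ with
\begin{equation}\label{cuts}
F(\alpha)=c(1-p),\qquad1-F(\beta)=cp,\qquad p=F\Bigl(\frac{\alpha+\beta}{2}\Bigr).
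\end{equation}
Indeed, the first two equations make $\alpha$ and $\beta$ continuous decreasing functions of $p\in[0,1]$, so the third has exactly one solution. The interval $[\alpha,\beta]$ contains a share $1-c$ of the voters. Equations \eqref{cuts} say that at each end of it the positive votes from the tail just cancel the negative votes from the other side. They are the many-candidate analogue of the conditions on the outermost pairs in \citet{cahanslinko} and \citet{boedtsburnat}.

\begin{thm}\label{trimming}
Fix a linear electorate and $0<c<1$, and for each $m$ let $\sigma^m$ be the strategy played in a symmetric equilibrium of the rule $(c,m)$. As $m\to\infty$, the leftmost and rightmost platforms converge in probability to $\alpha$ and $\beta$, and $\sigma^m$ converges weakly to $F$ conditioned on $[\alpha,\beta]$. Moreover, $\limsup_m\Ext\leq(1+1/c)C^*$.
\end{thm}

\begin{proof}
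Let $L$ and $R$ be the leftmost and rightmost platforms. It is enough to prove the claims along an arbitrary subsequence on which both converge in distribution. Recall that no deviation earns more than $(1-c)/m$, and note that a candidate strictly between two others receives no negative votes.

We first show that the limit of $L$ is a constant. If not, there are $x<y$ and $\eta>0$ such that $\Pr(L\leq x)\geq\eta$ and $\Pr(L>y)\geq\eta$ for all large $m$, and we may choose $y$ to be an atom of no $\sigma^m$. The second inequality gives $\sigma^m([0,y])\leq\Lambda/m$, where $\Lambda=\ln(1/\eta)$. For $t\in\{x,y\}$ put
\[
J(t)=\E\Bigl[F\Bigl(\frac{t+L_t}{2}\Bigr)+cF\Bigl(\frac{t+R_t}{2}\Bigr)\Bigr]-c,
\]
where $L_t$ and $R_t$ are the least and greatest of $m-1$ independent draws from $\sigma^m$ conditioned on $(t,1]$. This is the expected score of a candidate at $t$, given that all her rivals are to her right. The conditional distribution for $y$ stochastically dominates that for $x$. Hence $J(y)\geq J(x)+\omega$, where $\omega>0$ is the least mass of voters in a subinterval of $[0,1]$ of length $(y-x)/2$.

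Let $N$ be the number of candidates in $[0,x]$. Given $N=n$ with $1\leq n<m$, their total score is at most $F(\frac{x+L'}{2})+cF(\frac{x+R'}{2})-c$, where $L'$ and $R'$ are the extremes of the other $m-n$ platforms. Adding $n-1$ further draws from $\sigma^m$ conditioned on $(x,1]$ cannot lower $R'$, and changes $L'$ with probability at most $(n-1)/(m-1)$. So the conditional expectation of the total score is at most $J(x)+(n-1)/(m-1)$. This also holds for $n=m$, as $J(x)\geq-c$. By \eqref{balance},
\[
0\leq\Pr(N\geq1)J(x)+\frac{\E N}{m-1},\qquad\text{so}\qquad J(x)\geq-\frac{\Lambda}{\eta(m-1)}.
\]
Thus $J(y)\geq\omega/2$ for large $m$. A candidate who moves to $y$ has all her rivals on her right with probability at least $\eta$, and all on her left with probability tending to zero. She earns at least $\eta\omega/2-o(1)$, a contradiction.

By this and the mirror argument, $L$ and $R$ converge in probability to constants $\alpha'\leq\beta'$. So do the extremes of any $m-1$ of the platforms, which differ from $L$ and $R$ with probability at most $2/m$. Let $p'=F((\alpha'+\beta')/2)$. A move to $y<\alpha'$ earns $F(\frac{y+\alpha'}{2})-c(1-F(\frac{y+\beta'}{2}))$ in the limit, and this cannot be positive. Letting $y\uparrow\alpha'$, and arguing likewise on the right, we get
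\begin{equation}\label{halfcuts}
F(\alpha')\leq c(1-p'),\qquad1-F(\beta')\leq cp'.
\end{equation}
These inequalities are trivial if $\alpha'=0$ or $\beta'=1$, respectively. Their sum shows that $\alpha'<\beta'$.

A candidate who moves to $y\in(\alpha',\beta')$ is ranked last with probability tending to zero. For fixed $\epsilon>0$, she wins a share of the positive votes bounded away from zero whenever no rival is within $\epsilon$ of $y$. The probability of that event must therefore tend to zero. So the platforms become dense in $[\alpha',\beta']$, and $b-\hat z\to0$ in probability, where $\hat z$ is the point of $[\alpha',\beta']$ nearest to $z$. For $t\in(\alpha',\beta')$ it follows that $\Pr(b\leq t)\to F(t)$, while $\Pr(w\leq t)\to1-p'$. By \eqref{balance},
\begin{equation}\label{limit}
(1-c)\,\sigma^m([0,t])\to F(t)-c(1-p').
\end{equation}
The left-hand side lies in $[0,1-c]$. Letting $t\downarrow\alpha'$ and $t\uparrow\beta'$, we see that equality holds in both parts of \eqref{halfcuts}. Hence $(\alpha',\beta',p')=(\alpha,\beta,p)$, and \eqref{limit} is the asserted convergence of $\sigma^m$.

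Finally, $F(\alpha)\leq p\leq F(\beta)$ and \eqref{cuts} imply that each tail has mass at most $c/(1+c)<1/2$. So the median $y$, for which $C(y)=C^*$, lies in $[\alpha,\beta]$, and $|\hat z-y|\leq|z-y|$. By \eqref{balance}, $c\,\E|w-y|\leq\E|b-y|\leq C^*+o(1)$. Since $\Ext\leq C^*+\E|w-y|$, the last claim follows.
\end{proof}

The improved constant $1+1/c$ equals $1/h$ for $h=c/(1+c)$, and no system with threshold $h$ can guarantee less on all linear electorates. To see this, take $h<\mu<1/2$ and a small $\epsilon$. Spread a mass $\mu$ evenly over $[0,\epsilon)$, a mass $1-\mu-\epsilon$ over $(1-\epsilon,1]$, and the rest in between. The two end groups are solid for $[0,2\epsilon]$ and $[1-2\epsilon,1]$, so both are represented with probability tending to one. Then $\liminf_m\Ext\geq(1-\epsilon)(1-3\epsilon)$, whereas $C^*\leq\mu+2\epsilon$.

\medskip

\textbf{Example.} Let a negative vote count for half a positive one. In every electorate and every equilibrium, the expected social cost of the worst candidate is at most $5C^*$. In a pure or symmetric equilibrium, a solid coalition of size $\mu>1/3$ goes unrepresented with probability at most $e^{1-m(3\mu-1)/2}$. With uniform voters on $[0,1]$, the symmetric equilibria approach the uniform distribution on $[1/4,3/4]$. With the skewed distribution $F(t)=t^2$, equations \eqref{cuts} give $p=(6+\sqrt{30})/24$. The candidates then fill the interval from about $0.51$ to $0.87$, leaving out about $26\%$ of the voters on the left and $24\%$ on the right.

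\section{Conclusion}
\label{conclusion}

A designer who wants every solid coalition larger than $h\leq1/2$ to have a candidate must accept a worst-case extremism ratio of $2/h-1$. We have shown that, with many candidates playing a pure or symmetric equilibrium, best-worst rules reach this bound. The weight of the negative vote can be set without knowing the electorate or even the number of issues, and scoring rules can reach the bound only by approaching the best-worst ballot.

Some questions remain. We have not bounded extremism in asymmetric mixed equilibria when $c>1/2$. The lower bound and the uniqueness statement in Theorem~\ref{main} use electorates with finitely many policies, and we do not know whether the smaller constant $1+1/c$ of Theorem~\ref{trimming} extends to convex policy sets in Euclidean spaces of higher dimension. It would also be valuable to know what survives when voters cast their negative votes strategically, or when candidates care only about winning.

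\section{Appendix}
\label{appendix}

The first lemma is of a familiar kind; see \citet{dasguptamaskin} and \citet{simon} for location games under plurality. We give a direct proof that covers all scoring rules.

\begin{lemma}\label{existence}
If $X$ is compact, every scoring rule has a symmetric equilibrium.
\end{lemma}

\begin{proof}
Let $X_n$ be a finite $1/n$-net of $X$. The game restricted to $X_n$ is finite and symmetric, so it has a symmetric equilibrium $\tau_n$ \citep{nash}. Passing to a subsequence, let $\tau_n\to\sigma$ weakly. Write $U(y)$ for the expected score at $y$ against $m-1$ rivals playing $\sigma$.

For continuous $g$, the function $x\mapsto\sum_ig(x_i)(v_i(x)-\bar s)$ is continuous on $X^m$. Indeed, along a convergent sequence of profiles, the platform that a voter ranks $j$th converges to the one she ranks $j$th in the limit, except for a null set of voters. This function has mean zero when all candidates play $\tau_n$, and hence also when all play $\sigma$. As $g$ is arbitrary, $U=\bar s$ holds $\sigma$-almost everywhere, and in particular at every atom of $\sigma$.

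If $y$ is not an atom, choose $y_n\in X_n$ with $y_n\to y$. The function $v_1$ is continuous at every profile $(y,x_2,\ldots,x_m)$ with all $x_j\neq y$, and these profiles have probability one. So $U(y)$ is the limit of the expected scores at $y_n$ against $\tau_n$, each of which is at most $\bar s$.
\end{proof}

The next lemma supplies the two facts about equilibrium scores used in Lemma~\ref{key}.

\begin{lemma}\label{scores}
Consider an equilibrium of the rule $(c,m)$, where $0\leq c\leq1-1/m$. If it is pure, then $u_i\geq0$ for all $i$. If it is symmetric, or if $c\leq1/2$, then $u_i\geq0$ and $p_i\leq1-c$ for all $i$.
\end{lemma}

\begin{proof}
In a symmetric equilibrium $u_i=(1-c)/m$ and $p_i=1/m$.

In a pure equilibrium, remove candidate $i$ and group the others by position. The net votes of the groups add up to $1-c$, so some group has a nonnegative total. If $i$ joins that group, its total is unchanged and she receives an equal share of it. Hence $u_i\geq0$.

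Now take any equilibrium with $c\leq1/2$, and let $i\neq j$. We may think of ties as broken by independent uniform labels attached to the candidates. Condition on the voter and on the platforms and labels of the $m-2\geq1$ candidates other than $i$ and $j$. Let $\xi_j$ and $\eta_j$ be the conditional probabilities that $j$ is ranked above all of these and below all of these, respectively, so that $\xi_j+\eta_j\leq1$. If $i$ switches to the strategy $\sigma_j$, then by symmetry she is first with conditional probability $\frac12(1-(1-\xi_j)^2)$ and last with conditional probability $\frac12(1-(1-\eta_j)^2)$. Therefore
\begin{equation}\label{copy}
u_i\geq\E\bigl[\xi_j-\tfrac12\xi_j^2-c(\eta_j-\tfrac12\eta_j^2)\bigr].
\end{equation}
The right-hand side is at least $\E[\xi_j/2-c\eta_j]$. Exactly one of $i$'s rivals is the best among them and exactly one is the worst, so $\sum_{j\neq i}\E\xi_j=\sum_{j\neq i}\E\eta_j=1$. Summing over $j$ gives $(m-1)u_i\geq1/2-c\geq0$.

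Next fix $j$ and put $\Delta=(1+c)p_j-c$, so that $u_j\geq\Delta$. Using $\eta_j\leq1-\xi_j$, $\xi_j^2\leq\xi_j$ and $\E\xi_j\geq p_j$ in \eqref{copy}, we obtain, for each $i\neq j$,
\[
u_i\geq\E\bigl[\xi_j-\tfrac{1-c}{2}\xi_j^2-\tfrac c2\bigr]\geq\tfrac12\Delta .
\]
Since $m\geq3$ and no expected score is negative, $1-c\geq2\Delta$. This is the inequality $p_j\leq1/2$, and so $p_j\leq1-c$.
\end{proof}

The last lemma constructs the electorates used in Theorem~\ref{main}(iii). They contain a group of voters who favour a whole family of policies, except that each of them strongly dislikes one member of the family.

\begin{lemma}\label{test}
Let $s^m$ be a scoring rule for $m$ candidates, let $n\geq2$ and $0<n\nu<m$, and suppose that the number $\theta_m$ defined by \eqref{psiphi} and \eqref{theta} is positive. Then the supremum of $\Ext/C^*$ over electorates with $C^*>0$ and their symmetric equilibria is at least \eqref{testratio}.
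\end{lemma}

\begin{proof}
Put $\mu=1/(1+\theta_m)$. The policies are $y_0,y_1,\ldots,y_n$. A share $1-\mu$ of the voters ranks $y_0$ first. For each $j\geq1$, a share $\mu/n$, called type $j$, ranks $y_j$ last and $y_0$ second last. Within each of these groups, all orders of the remaining policies are equally frequent.

Let each candidate choose each $y_j$, $j\geq1$, with probability $\nu/m$, and $y_0$ otherwise. With points measured relative to $\bar s^m$, the expected total score of the candidates outside $y_0$ is
\[
\mu\bigl(\Psi_m((n-1)\nu)-\Phi_m(\nu)\bigr)-(1-\mu)\Phi_m(n\nu)=0 .
\]
By symmetry each of $y_1,\ldots,y_n$ earns $\bar s^m$ in expectation, and hence so does $y_0$. We thus have a symmetric equilibrium for any metric that induces these rankings.

To construct such a metric, start in $\mathbb{R}^n$ with the maximum norm. Put $y_0$ and its supporters at the origin, and $y_j$ at twice the $j$th unit vector. Put the voters of type $j$ at the point whose $j$th coordinate is $-1$ and whose other coordinates are $1$. These voters are at distance $3$ from $y_j$ and at distance $1$ from every other policy. Distances are thus nondecreasing along every ranking, and for them
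\[
C(y_0)=\mu,\qquad\Ext=2(1-\mu)\bigl(1-(1-n\nu/m)^m\bigr)+\mu+2\mu\bigl(1-(1-\nu/m)^m\bigr).
\]
Since $(1-\mu)/\mu=\theta_m$, the quotient $\Ext/C(y_0)$ equals \eqref{testratio}.

It remains to remove the ties. Regard the policies, and the finitely many classes of voters with a common ranking, as distinct points. Choose a symmetric function $d'$ with values in $[1,2]$ on pairs of distinct points and zero on the diagonal, such that $d'(z,\cdot)$ increases strictly along the ranking of each voter $z$. Any such function is a metric. Adding $\epsilon d'$ to the distances above gives a metric that induces exactly the prescribed rankings and has $0<C^*\leq C(y_0)$. Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\end{document}
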